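# Tight Regret Bounds for Cover-Time Batching in Average-Reward Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Wang (2020) learn an ergodic Average-reward Markov Decision Process (AMDP) by holding the policy fixed until every state has been visited and keeping one transition per state. With $S$ states, $A$ actions, mixing times at most $t_{mix}$ and ergodicity parameter $\tau$, their regret bound is $\tilde O\big(t_{mix}^2\tau^{3/2}\sqrt{(\tau^3+A)ST}\big)$. We determine how far this can be improved by any learner that uses only the kept transitions, without their order or timing. For $S\ge6$, $A\ge2$, $t_{mix}\ge8$, $\tau>1$ and $T$ above a polynomial threshold, the minimax regret of such learners is

$$\Theta\Big(t_{mix}\,\tau^{1/4}\sqrt{(\lambda+A)\,ST\log S}\Big),\qquad \lambda=\min\{\log\tau,\ \log S,\ t_{mix}\log A\},$$

where $\Theta$ hides only universal constants. We also find the rate when $m$ transitions per state are kept. Taking $m\ge t_{mix}\log S$ removes a factor $\sqrt{t_{mix}\log S}$, but no fixed $m$ removes the factor $\tau^{1/4}$.

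**Keywords:** minimax lower bound, regret analysis, Markov decision process, cover time, duality gap, mirror descent

## 1. Introduction

An agent that learns along a single trajectory does not choose the states at which it receives data. One remedy is to discard observations until all states are equally represented. Gong and Wang (2020) use this device to run the primal-dual method of Wang (2017) without a generative model. They assume that every policy mixes within $t_{mix}$ steps and has a stationary distribution within a factor $\sqrt\tau$ of uniform. We ask how much of their regret bound is forced by this way of collecting data.

For unrestricted learners the problem is well understood. Regret $\tilde O(\sqrt{\mathrm{sp}(h^*)SAT})$ is attainable at polynomially large horizons, where $\mathrm{sp}(h^*)\le2t_{mix}$ is the span of the optimal bias (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026a). The corresponding lower bounds go back to Jaksch et al. (2010) and, for mixing times and a generative model, to Jin and Sidford (2021). Zamir et al. (2026b) address the logarithmic factors in the episodic setting. None of these rates involves $\tau$. They leave open whether a better update rule, given the batches of Gong and Wang, could reach $\sqrt{t_{mix}SAT}$.

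We show that it cannot, and we find the rate that can be reached. Our results concern *cover-batch learners* (Definition 1). These have unlimited memory and computation, but see only the first $m$ transitions out of each state in each batch. For the parameter ranges and long horizons stated in the abstract, the contributions are as follows.

- We prove a regret lower bound of order $\tau^{1/4}\sqrt{t_{mix}(\lambda+A)ST(1+t_{mix}\log S/m)}$. At $m=1$ it is linear in the mixing time, and it applies to the algorithm of Gong and Wang under any step sizes, regularizers or gradient estimators.
- We give a model-based cover-batch learner that matches this bound up to a universal constant.
- We show that the optimal average suboptimality over $N$ batches is $\Theta(\sqrt{t_{mix}(\lambda+A)/(mN)})$. The term $\tau^3+A$ in the earlier duality-gap bound thus becomes $\lambda+A\le\log\tau+A$, and $\lambda$ cannot be dropped.

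Several ingredients come from earlier work. Hiding a small change in a holding probability is the idea of Jaksch et al. (2010), and one of our two testing arguments follows Auer et al. (2002). The length of a batch is the $m$-cover time studied by Chan et al. (2021). The algorithm uses mirror descent on occupancy measures (Zimin and Neu, 2013), the square-root potential of Audibert and Bubeck (2009), and dilation (Hoda et al., 2010). Chen et al. (2024) nest square-root and entropy potentials for grouped bandits, in the opposite order to ours. Li and Tsuchiya (2026) also use temporal-difference errors to correct for an estimated occupancy polytope, in adversarial episodic MDPs.

## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Problem

Taking action $a$ in state $i$ yields a reward in $[0,1]$ with mean $r_i^a$, and leads to state $j$ with probability $P^a_{i,j}$. Policies are stationary and may be randomized. We assume that the chain $P^\pi$ of each policy $\pi$ is irreducible and aperiodic, and write $\nu^\pi$ for its stationary distribution and $\bar v^\pi$ for its average reward.

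Let $(\bar v^*,h^*)$ solve the Bellman equation. Then the slacks

$$\Delta_{i,a}=\bar v^*+h^*_i-r_i^a-(P^ah^*)_i$$

are nonnegative, and they vanish on the actions of an optimal policy $\pi^*$. The duality gap that Gong and Wang assign to a state-action distribution $\mu$ is $\langle\mu,\Delta\rangle$. At the stationary state-action distribution of $\pi$ it equals

$$\mathrm{gap}(\pi):=\sum_{i,a}\nu^\pi_i\pi_{i,a}\Delta_{i,a}=\bar v^*-\bar v^\pi. \tag{1}$$

### 2.2. Cover-Time Batches

**Definition 1 (Cover-Batch Learner)** *Fix a quota $m\ge1$. The learner follows a policy $\pi^{(k)}$ throughout batch $k$. The batch ends as soon as the learner has acted at least $m$ times in every state during that batch. Its record is the $S\times m$ array whose $(i,l)$ entry is the action, reward and next state at the $l$-th visit to $i$. The policy $\pi^{(k)}$ may be any function of the earlier records, an independent random seed, and the problem parameters including the horizon.*

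A record contains neither time stamps nor the order in which different states were visited. The updates of Gong and Wang are sums over the entries of a record, so their algorithm is a cover-batch learner with $m=1$.

## 3. A Hard Family and a Matching Algorithm

**Slowing the batches down.** Our instances have $b=\lfloor S/3\rfloor$ *rare* states and $B$ complete $A$-ary trees of depth $d$. The trees use at most $b$ states in total, and all remaining states are *idle*. The reward is 1 at leaves and 0 elsewhere. Some leaf-action pairs are secretly *marked*. With $q=2/t_{mix}$, each step has one of three outcomes.

- A *reset* draws the next state from a fixed distribution $\omega$. It has probability $q(1+\epsilon)$ at unmarked leaf-action pairs and $q$ everywhere else.
- At an internal node, with probability $dq$, the process descends to the child named by the action.
- Otherwise the process stays where it is.

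Each rare state has $\omega$-mass of order $1/(\sqrt\tau S)$. Rare states carry no information about the marks, but every batch must wait for them.

**Hiding the marks.** With $d=0$ and one marked action per leaf, the learner faces many $A$-armed bandits. With $d\ge1$ and one marked leaf per tree, it observes every leaf in every batch and faces many problems with $A^d$ experts. The stationary bounds, the number of states and the mixing time each limit $A^d$, and these limits are the three terms of $\lambda$.

**Matching the bound.** The algorithm first discards clearly bad actions and estimates a model. It then performs mirror ascent over the stationary state-action distributions of that model. For such a distribution $\mu$, write $\xi_i=\sum_a\mu_{i,a}$ and $\pi_{i,a}=\mu_{i,a}/\xi_i$. The potential is

$$\Psi(\mu)=-\frac2\eta\sum_{i,a}w_{i,a}\sqrt{\xi_i\mu_{i,a}}+\frac1\beta D_{KL}(\xi\,\|\,\xi^{\rm ref}). \tag{2}$$

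The first term handles bandit feedback on actions, with weights that track the noise of each pair. The second handles the choice of state distribution, on which a record gives full information.

> **Algorithm 1: Two-Level Dual Ascent**
>
> **Input:** $N$, $m$, and the bounds $t_{mix}$, $\tau$ of Assumption 1.
>
> Set $N_1=\lceil N^{2/5}\rceil$, $N_2=\lceil N^{3/5}\rceil$, $\delta_l=S\sqrt{(\log N)/N_l}$, $\Gamma=13t_{mix}^2\sqrt\tau S$ and $\gamma=N^{-3/5}$.
>
> Set $V=20t_{mix}$, $\Lambda=3+6\lambda$, $\eta=\sqrt{m/N}$ and $\beta=\sqrt{m\Lambda/(VN)}$.
>
> 1. For each action, play it in all states for $N_1$ batches. Solve the Bellman equation of the empirical model. Keep the pairs whose empirical slack is at most $\Gamma\delta_1$.
> 2. Choose $A$ deterministic policies that use only kept pairs and together use all of them. Play each for $N_2$ batches. From these records form a new model $(\hat P,\hat r)$ on the kept pairs, with Bellman solution $(\hat v,\hat h)$. Put
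> $$w_{i,a}^2=4+2\sum_j\hat P^a_{i,j}(\hat h_j-\hat h_i)^2 .$$
> Let $\mathcal U$ be the set of distributions $\mu$ on kept pairs with $\sum_a(\hat P^a-I)^\top\mu_a=0$ and $\mu_{i,a}\ge\gamma\xi_i$. Let $\xi^{\rm ref}$ be the average of the uniform distribution and the $\hat P$-stationary distribution of the policy that is uniform on kept actions.
> 3. Start from $\mu=\arg\min_{\mathcal U}\Psi$ and repeat $N$ times. Play the policy $\pi$ of $\mu$ for one batch, with record $(a_{i,l},r_{i,l},j_{i,l})$. Set
> $$y_{i,a}=\frac1m\sum_{l=1}^m\mathbb 1\{a_{i,l}=a\}\big(r_{i,l}+\hat h_{j_{i,l}}-\hat h_i-\hat v\big),\qquad g_{i,a}=\frac{y_{i,a}}{\pi_{i,a}} .$$
> Replace $\mu$ by $\arg\max_{\mu'\in\mathcal U}\{\langle\mu',g\rangle-D_\Psi(\mu',\mu)\}$, where $D_\Psi$ is the Bregman divergence of (2).
>
> If any of these objects is undefined, play an arbitrary fixed policy from then on.

## 4. Regret Analysis

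### 4.1. Main Result

The regret from an arbitrary initial state is

$$R(T)=\mathbf E^{\pi^*}\sum_{u=1}^Tr_u-\mathbf E^{alg}\sum_{u=1}^Tr_u .$$

**Assumption 1** *For every policy $\pi$, the chain $P^\pi$ is irreducible and aperiodic, and for every state $i$,*

$$\frac1{\sqrt\tau S}\le\nu_i^\pi\le\frac{\sqrt\tau}S,\qquad \big\|(P^\pi)^{t_{mix}}(i,\cdot)-\nu^\pi\big\|_{TV}\le\frac14 .$$

Throughout, $S\ge6$, $A\ge2$, $t_{mix}\ge8$ and $m\ge1$ are integers, $\tau>1$, and

$$\lambda=\min\{\log\tau,\ \log S,\ t_{mix}\log A\},\qquad Q=\frac{SA\,t_{mix}\,\tau\,m}{\min\{1,\tau-1\}} .$$

Infima are over cover-batch learners with quota $m$, and suprema are over AMDPs satisfying Assumption 1. The sign $\asymp$ means equality up to universal positive constants.

**Theorem 2** *There is a universal constant $c$ such that, for all $T\ge Q^{c}$,*

$$\inf\sup R(T)\ \asymp\ \tau^{1/4}\sqrt{t_{mix}(\lambda+A)\,ST\Big(1+\frac{t_{mix}\log S}m\Big)} .$$

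For $m=1$ this is the rate in the abstract. At polynomially large horizons it exceeds the regret of unrestricted learners by $\tau^{1/4}\sqrt{t_{mix}}$, up to logarithms. Even when $\tau$ and $t_{mix}$ are constants, the rate is $\sqrt{SAT\log S}$, so the coupon-collector logarithm is a real cost.

Theorem 2 rests on a statement about the average gap $G(N)=\frac1N\sum_{k=1}^N\mathbf E\,\mathrm{gap}(\pi^{(k)})$.

**Theorem 3** *There is a universal constant $c'$ such that, for all $N\ge Q^{c'}$,*

$$\inf\sup G(N)\ \asymp\ \sqrt{\frac{t_{mix}(\lambda+A)}{mN}} .$$

*Algorithm 1 attains the upper bound.*

For comparison, Theorem 4 of Gong and Wang bounds the average duality gap of their iterates by $\tilde O(t_{mix}\sqrt{(\tau^3+A)/N})$. They lose a further factor $\tau$ in passing from iterates to policies.

### 4.2. Sketch of the Proof

**Lower bound on the gap.** A recorded transition from a leaf carries $O(q\epsilon^2)$ information about the marks, and $N$ batches record $mN$ transitions per leaf. Locating a marked action needs $q\epsilon^2mN\gtrsim A$. Locating a marked leaf needs $q\epsilon^2mN\gtrsim\log A^d$. Until then, the expected gap is of order $\epsilon$ (Appendix B).

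**Upper bound on the gap.** On $\mathcal U$, the mean of $g$ represents $-\Delta$ up to a constant and a product of two estimation errors. Stationarity bounds the average second moment of the temporal differences by $O(t_{mix})$. The two parts of (2) then contribute $\sqrt A$ and $\sqrt\lambda$ additively (Appendix C).

**From batches to time steps.** Put

$$C_m=\sqrt\tau\,S\,(m+t_{mix}\log S).$$

Every batch has expected length $O(C_m)$ (Appendix E) and costs $O(C_m\,\mathrm{gap}(\pi))$. In the hard family it also costs $\Omega(C_m\,\mathrm{gap}(\pi))$. Theorem 2 is therefore $T$ times the rate of Theorem 3 at $N\asymp T/C_m$ (Appendix D).

## 5. Summary

We determined the long-horizon minimax regret of cover-batch learners up to universal constants. Giving all states the same quota costs $\tau^{1/4}$, and setting that quota to one costs a further $\sqrt{t_{mix}\log S}$. No choice of update rule avoids these factors. Our matching algorithm stores a transition model, and we leave open whether $O(SA)$ memory suffices. We have not determined the rate at short horizons.

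## Appendix A. Notations

We abbreviate $t=t_{mix}$ and $\kappa=\sqrt\tau$, index time by $u$, and write $\mathrm{sp}(f)=\max f-\min f$. We use three standard facts.

**Poisson equation.** Any two rows of $(P^\pi)^t$ are within total variation $1/2$. Hence $\mathrm{sp}((P^\pi)^uf)\le2^{-\lfloor u/t\rfloor}\mathrm{sp}(f)$, and telescoping gives

$$\mathrm{sp}(f)\le2t\,\mathrm{sp}(f-P^\pi f). \tag{3}$$

So the solution $F$ of $F-P^\pi F=f-\langle\nu^\pi,f\rangle$ has $\mathrm{sp}(F)\le2t\,\mathrm{sp}(f)$. Suppose that $\sigma$ has finite mean and $\{\sigma\ge u\}$ is determined by $s_1,\dots,s_u$. Optional stopping gives

$$\Big|\mathbf E^\pi\sum_{u=1}^\sigma f(s_u)-\langle\nu^\pi,f\rangle\,\mathbf E^\pi\sigma\Big|=\big|F(s_1)-\mathbf E^\pi F(s_{\sigma+1})\big|\le2t\,\mathrm{sp}(f). \tag{4}$$

**Regret and slacks.** By (3), $\mathrm{sp}(h^*)\le2t$, so $0\le\Delta\le3t$. Telescoping $h^*$ along both trajectories gives

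$$\Big|R(T)-\mathbf E^{alg}\sum_{u=1}^T\Delta_{s_u,a_u}\Big|\le2t. \tag{5}$$

The *cost* of a set of steps is the sum of $\Delta_{s_u,a_u}$ over them.

**Law of a record.** Given the past at the start of batch $k$, the entries of its record are independent. Each entry of row $i$ is distributed as one step from $i$ under $\pi^{(k)}$. To see this, draw an infinite i.i.d. list of such steps for each state in advance, and use the $l$-th item at the $l$-th visit. The batch ends almost surely, and its record consists of the first $m$ items of each list.

## Appendix B. Duality Gap: Lower Bound

We fix the parameters of the family in Section 3. Note that $q\le1/4$, $b\ge\max\{2,S/4\}$, and at least $S/3$ states are idle. For $\rho\ge1$, let $\omega^\rho$ be the distribution proportional to $1/\rho$ on rare states and to $1$ elsewhere. Its normalizing constant lies between $\max\{2S/3,S/\rho\}$ and $S$.

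**Case I: $\lambda\le100A$.** Take $d=0$, $B=b$ and $\omega=\omega^{(1+\kappa)/2}$. Mark one action at each leaf. Put $J=A$.

**Case II: $\lambda>100A$.** Let $d$ be the largest integer with $A^d\le\min\{\kappa,S\}/32$ and $d\le t/2-1$. The second condition ensures $(d+1)q\le1$. Put $K=A^d$ and $B=\lfloor b/(2K)\rfloor\ge S/(16K)$. Each tree has at most $2K$ nodes, so the trees fit. Let $\omega$ be the average of $\omega^{\kappa/2}$ and the uniform distribution on roots. In each tree, mark all actions of one leaf. Put $J=\log K$. Maximality of $d$ gives

$$J\ge\lambda/4-\log(32A)\ge\lambda/5,$$

so $d\ge1$ and $K\ge4$.

In both cases $J\ge(\lambda+A)/101$. Set

$$\epsilon=\frac14\sqrt{\frac J{qmN}} .$$

For $N\ge Q^{c'}$ with $c'$ large enough, $\epsilon\le(\kappa-1)/(\kappa+1)<1$.

A *cycle* starts with a draw from $\omega$ and ends with the next reset. Under a fixed policy the cycles are i.i.d., with mean length $\ell^\pi\in[\frac1{(1+\epsilon)q},\frac1q]$.

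**Lemma 4** *Every instance of the family satisfies Assumption 1.*

**Proof** Every transition row dominates $q\omega$, and $\omega$ has full support. So each $P^\pi$ is irreducible and aperiodic, and its distance to stationarity after $t$ steps is at most $(1-q)^t\le e^{-2}$.

Let $e_i$ be the probability under $\pi$ of a reset or a descent at $i$. By the renewal-reward theorem,

$$\nu_i^\pi=\frac{\mathbf P(\text{a cycle visits }i)}{e_i\,\ell^\pi}.$$

In Case I the numerator is $\omega_i$, which is within a factor $(1+\kappa)/2$ of $1/S$. The denominator is within a factor $1+\epsilon$ of 1. The product of these two factors is at most $\kappa$.

In Case II, rare and idle states have $\omega_i\le\nu^\pi_i\le2\omega_i$ and $\frac1{\kappa S}\le\omega_i\le\frac3{4S}$. For a tree node, the numerator lies in $[\frac1{2S},\frac1B]$ and $e_i\in[q,(d+1)q]$. Since $d+1\le K\le\kappa/32$,

$$\frac1{\kappa S}\le\frac1{2(d+1)S}\le\nu_i^\pi\le\frac2B\le\frac{32K}S\le\frac\kappa S .\qquad\blacksquare$$

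A policy defines a random guess of the mark in each tree. In Case I, the guess is an action drawn at the leaf. In Case II, it is the leaf reached from the root by drawing an action at each node. Let $\phi_j(\pi)$ be the probability that the guess in tree $j$ is correct, and put $\mathrm{err}(\pi)=\frac1B\sum_j(1-\phi_j(\pi))$.

**Lemma 5** *Every policy satisfies $\mathrm{gap}(\pi)\ge\epsilon\,\mathrm{err}(\pi)/72$.*

**Proof** Let $U^\pi$ and $U_0$ be the expected times that a cycle spends at leaves and elsewhere. Outside the leaves, reset and descent probabilities do not depend on actions, so $U_0$ does not depend on $\pi$. We have

$$\bar v^\pi=\frac{U^\pi}{U^\pi+U_0},\qquad U^\pi+U_0\le\frac1q,\qquad qU_0\ge\omega(\text{idle})\ge\frac16 .$$

Let $\pi'$ play the marked actions in Case I, and steer toward the marked leaf whenever it is reachable in Case II.

In Case I, $qU^\pi=\sum_j\omega_j/(1+\epsilon(1-\phi_j))$ and $\omega_j\ge1/S\ge1/(4B)$. Hence $q(U^{\pi'}-U^\pi)\ge\epsilon\,\mathrm{err}(\pi)/8$.

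In Case II, $qU^\pi$ is a constant plus $\frac\epsilon{1+\epsilon}$ times the probability that a cycle reaches a marked leaf. The policy $\pi'$ maximizes this probability from every starting state. A cycle starts at a given root with probability at least $1/(2B)$. From there it completes all $d$ descents with probability $(\frac d{d+1})^d\ge1/e$, independently of the children chosen. Hence $q(U^{\pi'}-U^\pi)\ge\epsilon\,\mathrm{err}(\pi)/(4e)$.

In both cases,

$$\mathrm{gap}(\pi)\ge\bar v^{\pi'}-\bar v^\pi\ge qU_0\cdot q(U^{\pi'}-U^\pi)\ge\frac{\epsilon\,\mathrm{err}(\pi)}{72}.\qquad\blacksquare$$

**Proof of the lower bound in Theorem 3**

Draw the marks independently and uniformly. Fix $k\le N$, a tree $j$, and the marks of all other trees. Let $\mathbf P_x$ be the joint law of the seed and the first $N$ records when tree $j$ has mark $x$. Let $\mathbf P_0$ be this law when tree $j$ has no mark.

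At a leaf, the next state is a fixed randomized function of the reset indicator. The KL divergence between Bernoulli variables with means $q$ and $q(1+\epsilon)$, in either order, is at most $2q\epsilon^2$. By the law of a record and the chain rule, each recorded use of a pair whose marking differs contributes at most this amount. All other entries contribute zero.

In Case I the leaf has $mN$ recorded actions in total, so $\sum_xD_{KL}(\mathbf P_0\|\mathbf P_x)\le2q\epsilon^2mN$. By the Pinsker and Jensen inequalities, the guess made by $\pi^{(k)}$ is correct with average probability at most

$$\frac1A+\sqrt{\frac{q\epsilon^2mN}A}\le\frac34 .$$

In Case II, $D_{KL}(\mathbf P_x\|\mathbf P_0)\le2q\epsilon^2mN=\frac18\log K$ for every $x$. This bounds the mutual information between the mark and the data. By Fano's inequality, the guess is correct with probability at most $\frac18+\frac{\log2}{\log K}\le\frac34$.

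Thus $\mathbf E\,\mathrm{err}(\pi^{(k)})\ge1/4$ for every $k\le N$. By Lemma 5, some choice of marks has

$$G(N)\ge\frac\epsilon{288}=\Omega\bigg(\sqrt{\frac{t(\lambda+A)}{mN}}\bigg).\qquad\blacksquare$$

## Appendix C. Duality Gap: Upper Bound

Take $c'$ large enough that $N\ge Q^{c'}$ implies

$$m(3\Gamma\delta_1)^2\le1,\qquad A\gamma\le1,\qquad \sqrt\gamma/\eta\ge5t,\qquad 10t\beta\le1. \tag{6}$$

The first condition gives $\delta_2\le\delta_1\le1/(2t\kappa S)$ and $32t^2\delta_2\le1$.

**Lemma 6** *Consider a set of pairs that contains those of $\pi^*$. Let $(\hat P,\hat r)$ be a model on these pairs with $\hat r\in[0,1]$, $\|\hat P^a_{i,\cdot}-P^a_{i,\cdot}\|_1\le\delta$ and $|\hat r^a_i-r^a_i|\le\delta$, where $\delta\le1/(2t\kappa S)$.*

*(a) For any policy $\pi$ on these pairs, every stationary distribution $\xi$ of $\hat P^\pi$ satisfies $\frac12\nu^\pi\le\xi\le\frac32\nu^\pi$.*

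*(b) The Bellman equation of the model is solvable. Any solution $(\hat v,\hat h)$, with slacks $\hat\Delta$, satisfies*

$$\mathrm{sp}(\hat h)\le4t,\qquad|\hat v-\bar v^*|+\mathrm{sp}(\hat h-h^*)\le\Gamma\delta,\qquad|\hat\Delta_{i,a}-\Delta_{i,a}|\le\Gamma\delta .$$

**Proof** (a) Let $F-P^\pi F=\mathbb 1_i-\nu_i^\pi$, so that $\mathrm{sp}(F)\le2t$. Then

$$|\xi_i-\nu^\pi_i|=|\xi^\top(\hat P^\pi-P^\pi)F|\le t\delta\le\nu^\pi_i/2 .$$

(b) By (a), all stationary distributions of $\hat P^\pi$ have full support. So every $\hat P^\pi$ is irreducible and the Bellman equation is solvable. Applying (3) to a greedy policy $\hat\pi$ of the model gives $\mathrm{sp}(\hat h)\le2t(1+\delta\,\mathrm{sp}(\hat h))$, and hence $\mathrm{sp}(\hat h)\le4t$.

Put $\zeta=3t\delta$. Then $r^a+P^a\hat h$ and $\hat r^a+\hat P^a\hat h$ differ by at most $\zeta$. So $r^a+P^a\hat h-\hat h$ is at most $\hat v+\zeta$ on all the pairs, and at least $\hat v-\zeta$ on those of $\hat\pi$. Averaging under $\nu^{\pi^*}$ and $\nu^{\hat\pi}$ gives $|\hat v-\bar v^*|\le\zeta$.

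For $f=\hat h-h^*$, the vector $f-P^{\pi^*}f+2\zeta$ is therefore nonnegative. Its $\nu^{\pi^*}$-mean is $2\zeta$, so its entries are at most $2\zeta\kappa S$. By (3), $\mathrm{sp}(f)\le12t^2\kappa S\delta$. The two remaining quantities in (b) are each at most $2\zeta+\mathrm{sp}(f)\le\Gamma\delta$. ∎

By Hoeffding's inequality, the models of Steps 1 and 2 have errors at most $\delta_1$ and $\delta_2$, except with probability $4S(S+1)A/N^2$. We condition on an outcome of these two steps for which both bounds hold. By Lemma 6, the pairs of $\pi^*$ are kept, and every kept pair has $\Delta_{i,a}\le2\Gamma\delta_1$. The set $\mathcal U$ is nonempty, compact and convex, and its members have positive coordinates. Thus $\Psi$ is convex and differentiable on it.

**Lemma 7** *Every $\mu\in\mathcal U$ satisfies*

$$\sum_{i,a}\mu_{i,a}w_{i,a}^2\le V,\qquad\sum_{i,a}w_{i,a}\sqrt{\xi_i\mu_{i,a}}\le\sqrt{AV},\qquad D_{KL}(\xi\|\xi^{\rm ref})\le\Lambda .$$

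**Proof** Shift $\hat h$ so that $\|\hat h\|_\infty\le2t$. On kept pairs $0\le\hat\Delta\le3\Gamma\delta_1\le1$, so $|(\hat P^a\hat h-\hat h)_i|\le2$. Stationarity of $\mu$, applied to $\hat h^2$, gives

$$\sum_{i,a,j}\mu_{i,a}\hat P^a_{i,j}(\hat h_j-\hat h_i)^2=-2\sum_{i,a}\mu_{i,a}\hat h_i(\hat P^a\hat h-\hat h)_i\le8t .$$

This proves the first claim. The second follows by Cauchy–Schwarz.

For the third, Lemma 6(a) gives $\xi_i/\xi^{\rm ref}_i\le2S\xi_i\le\min\{3\kappa,2S\}$. This settles the cases $\lambda=\log\tau$ and $\lambda=\log S$.

For the last case, let $\pi$ be the policy of $\mu$ and let $\bar\pi$ be uniform on kept actions. For $l\ge0$ put $E_l=\{i:\xi_i>12A^{lt}\xi^{\rm ref}_i\}$. Since $\xi^{\rm ref}\ge\nu^{\bar\pi}/4$, we have $\nu^\pi>2A^{lt}\nu^{\bar\pi}$ on $E_l$. Also $P^\pi\le AP^{\bar\pi}$ entrywise. Running $P^\pi$ for $lt$ steps from $\nu^{\bar\pi}$ therefore shows that

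$$\nu^\pi(E_l)\le2^{-l}+A^{lt}\nu^{\bar\pi}(E_l)\le2^{-l}+\tfrac12\nu^\pi(E_l).$$

Hence $\xi(E_l)\le3\cdot2^{-l}$, and

$$D_{KL}(\xi\|\xi^{\rm ref})\le\log12+t\log A\sum_{l\ge0}\xi(E_l)\le3+6t\log A.\qquad\blacksquare$$

In each iteration of Step 3, the conditional mean of $g$ is the fixed vector

$$\theta_{i,a}=r_i^a+(P^a\hat h)_i-\hat h_i-\hat v .$$

By Lemma 6(b), $|\theta_{i,a}|\le3\Gamma\delta_1$ on kept pairs.

**Lemma 8** *Conditionally on the current iterate $\mu$,*

$$\mathbf E\max_{\mu'\in\mathcal U}\big\{\langle\mu'-\mu,g\rangle-D_\Psi(\mu',\mu)\big\}\le\frac{4\eta\sqrt{AV}+2\beta V}m .$$

**Proof** *Step 1.* Put $x_{i,a}=\sqrt{\pi'_{i,a}/\pi_{i,a}}-1$, $c_{i,a}=w_{i,a}\sqrt{\pi_{i,a}}/\eta$ and $y_i=\sum_ay_{i,a}$. The first term of (2) has the form $\sum_i\xi_i\psi_i(\pi_i)$, whose Bregman divergence is $\sum_i\xi'_iD_{\psi_i}(\pi'_i,\pi_i)$. Consequently

$$D_\Psi(\mu',\mu)=\sum_i\xi_i'\sum_ac_{i,a}x_{i,a}^2+\frac1\beta D_{KL}(\xi'\|\xi),$$

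$$\langle\mu'-\mu,g\rangle=\sum_i\xi_i'\sum_a(x_{i,a}^2+2x_{i,a})y_{i,a}+\sum_i(\xi_i'-\xi_i)y_i .$$

*Step 2.* We have $\sum_a|y_{i,a}|\le5t$, and (6) gives $c_{i,a}\ge10t$. When $|y|\le c/2$,

$$(x^2+2x)y-cx^2\le\frac{y^2}{c-y}\le\frac{2y^2}c .$$

Put $z_i=\sum_a2y_{i,a}^2/c_{i,a}\le5t$. By the Gibbs variational formula, the maximum in the lemma is at most

$$\frac1\beta\log\sum_i\xi_ie^{\beta(y_i+z_i)}-\sum_i\xi_iy_i\le\sum_i\xi_i\big(z_i+\beta(y_i+z_i)^2\big)\le\sum_i\xi_i\big(2z_i+2\beta y_i^2\big).$$

Here we used $e^x\le1+x+x^2$ for $x\le1$, together with $10t\beta\le1$.

*Step 3.* Let $Y=r+\hat h_j-\hat h_i-\hat v$ be one temporal difference at a kept pair $(i,a)$. Then

$$\mathbf EY^2+m\theta_{i,a}^2\le2+2\sum_j\hat P^a_{i,j}(\hat h_j-\hat h_i)^2+32t^2\delta_2+1\le w_{i,a}^2 .$$

The $m$ entries of a row of the record are independent, so

$$\mathbf Ey_{i,a}^2\le\frac{\pi_{i,a}w_{i,a}^2}m,\qquad\mathbf Ey_i^2\le\frac1m\sum_a\pi_{i,a}w_{i,a}^2 .$$

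Lemma 7 now gives $\sum_i\xi_i\mathbf Ez_i\le2\eta\sqrt{AV}/m$ and $\sum_i\xi_i\mathbf Ey_i^2\le V/m$. ∎

**Proof of the upper bound in Theorem 3**

Take $\pi^*$ deterministic. Consider the policy that gives probability $\gamma$ to each kept action other than $\pi^*(i)$, and the rest to $\pi^*(i)$. Let $\mu^\circ\in\mathcal U$ be its stationary state-action distribution under $\hat P$. Then $\langle\mu^\circ,\Delta\rangle\le A\gamma$.

Let $\mu_1,\dots,\mu_N$ be the iterates of Step 3. The optimality condition for $\mu_{k+1}$ gives the usual inequality

$$\langle\mu^\circ-\mu_k,g_k\rangle\le D_\Psi(\mu^\circ,\mu_k)-D_\Psi(\mu^\circ,\mu_{k+1})+\langle\mu_{k+1}-\mu_k,g_k\rangle-D_\Psi(\mu_{k+1},\mu_k).$$

Since $\mu_1$ minimizes $\Psi$, Lemma 7 gives

$$D_\Psi(\mu^\circ,\mu_1)\le\Psi(\mu^\circ)-\Psi(\mu_1)\le\frac{2\sqrt{AV}}\eta+\frac\Lambda\beta .$$

Summing over $k$ and using Lemma 8,

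$$\mathbf E\sum_{k=1}^N\langle\mu^\circ-\mu_k,\theta\rangle\le\big(6\sqrt A+3\sqrt\Lambda\big)\sqrt{VN/m}. \tag{7}$$

Every $\mu\in\mathcal U$ is stationary for $\hat P$, so

$$\langle\mu,\theta+\Delta\rangle=\bar v^*-\hat v+\sum_a\mu_a^\top(P^a-\hat P^a)(\hat h-h^*).$$

The last sum is at most $\Gamma\delta_2^2$ in absolute value. Comparing $\mu_k$ with $\mu^\circ$ gives

$$\langle\mu_k,\Delta\rangle\le\langle\mu^\circ-\mu_k,\theta\rangle+A\gamma+2\Gamma\delta_2^2. \tag{8}$$

By (1) and Lemma 6(a), the policy of $\mu_k$ has gap at most $2\langle\mu_k,\Delta\rangle$.

Gaps lie in $[0,1]$, and those of Step 2 are at most $2\Gamma\delta_1$. The three steps include the first $N$ batches. Combining (7) and (8), and adding the contribution of the failure event,

$$NG(N)\le\big(12\sqrt A+6\sqrt\Lambda\big)\sqrt{\frac{VN}m}+AN_1+2AN_2\Gamma\delta_1+2N(A\gamma+2\Gamma\delta_2^2)+\frac{4S(S+1)A}N .$$

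The terms after the first total at most $Q^{O(1)}N^{2/5}\log N$. For $c'$ large enough they are dominated by the first term, which is $O(\sqrt{t(\lambda+A)N/m})$. ∎

## Appendix D. Analysis of Cumulative Regret in T Time Steps

**Lemma 9** *From any starting state, a batch played with policy $\pi$ has expected cost at most $11C_m\,\mathrm{gap}(\pi)$. In the instances of Appendix B, its expected cost is at least $C_m\,\mathrm{gap}(\pi)/42$.*

**Proof** Put $f_i=\sum_a\pi_{i,a}\Delta_{i,a}$. By (1), $0\le f\le\kappa S\,\mathrm{gap}(\pi)$. By (4), the expected cost of $\sigma$ steps is at most

$$(\mathbf E\sigma+2t\kappa S)\,\mathrm{gap}(\pi). \tag{9}$$

Lemma 10 below gives the first claim.

For the second claim, let $\pi$ run forever. Fix a set $\mathcal R$ of $b-1$ rare states that excludes the starting state. No state of $\mathcal R$ is visited before the first reset. Number the cycles after that reset $1,2,\dots$, and let $M$ be the first index by which they have spent $m$ steps in every state of $\mathcal R$. This is a stopping time with finite mean.

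Cycles $1,\dots,M-1$ lie inside the batch. Cycle $M$ stays at a rare state, where all actions coincide and the cost is zero. By renewal-reward, a cycle has expected cost $\ell^\pi\mathrm{gap}(\pi)\ge\mathrm{gap}(\pi)/(2q)$. By Wald's identity, the expected cost of the batch is at least $\mathbf EM\cdot\mathrm{gap}(\pi)/(2q)$.

Let $p\le3/(\kappa S)$ be the $\omega$-mass of a rare state. Drawing every state of $\mathcal R$ at least once takes $\sum_{j=1}^{b-1}1/(jp)\ge(\log b)/p$ cycles on average. A cycle spends $p/q$ steps on average at a given rare state, so Wald's identity also gives $\mathbf EM\ge qm/p$. Since $b^3\ge S$,

$$\frac{\mathbf EM}{2q}\ge\frac{\kappa S}6\max\Big\{\frac{t\log S}6,\ m\Big\}\ge\frac{C_m}{42}.\qquad\blacksquare$$

**Proof of Theorem 2**

The rate in the theorem equals $\sqrt{t(\lambda+A)TC_m/m}$. Choose $c$ large enough that both values of $N$ used below are at least $Q^{c'}$.

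*Upper bound.* Run Algorithm 1 with $N=\lceil T/C_m\rceil$ and stop it after $N$ batches. Then draw one of $\pi^{(1)},\dots,\pi^{(N)}$ uniformly and use it in all later batches. This is a cover-batch learner.

By Lemma 9, the first $N$ batches cost at most $11C_mNG(N)$ in expectation. By (9), the next $T$ steps cost at most $(T+2t\kappa S)G(N)$. Costs are nonnegative, so (5) gives $R(T)=O(TG(N)+t)$. Theorem 3 completes the bound.

*Lower bound.* Fix a learner and put $N=\lfloor T/(18C_m)\rfloor$. Take the instance that Appendix B provides for this learner and this $N$. Let $\Sigma$ be the total length of the first $N$ batches, continuing past time $T$ if necessary.

Let $W$ be the sum of these batch lengths, each centered by its conditional mean. By Lemma 10,

$$\Sigma\le T/2+W,\qquad\mathbf EW^2\le81NC_m^2 .$$

On the event $\Sigma>T$ we have $W>T/2$, and so $\Sigma\le2W\le4W^2/T$. Thus $\mathbf E[\Sigma\,\mathbb 1\{\Sigma>T\}]\le18C_m$. Since $\Delta\le3t$, the steps of these batches that fall after time $T$ cost at most $54tC_m$ in expectation. By (5) and Lemma 9,

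$$R(T)\ge\frac{C_mN}{42}\,G(N)-54tC_m-2t .$$

By Appendix B, the first term is $\Omega(\sqrt{t(\lambda+A)TC_m/m})$. For $c$ large enough, it is at least twice the sum of the other two. ∎

## Appendix E. Controlling the Length of a Batch

**Lemma 10** *Under Assumption 1, for any policy and starting state, the length $\sigma$ of a batch satisfies $(\mathbf E\sigma^2)^{1/2}\le9C_m$.*

**Proof** Fix a state $i$. Let $X\ge1$ be the number of transitions until the next arrival at $i$. From $i$, the mean return time is $\mathbf E_iX=1/\nu_i^\pi\le\kappa S$. From $s\ne i$, applying (4) to $f=\mathbb 1_i$ gives $\mathbf E_sX\le2t/\nu^\pi_i$. So all these means are at most $H=2t\kappa S$.

We use Kac's moment argument. Since $X^j\le j\sum_{u=0}^{X-1}(X-u)^{j-1}$, the Markov property and induction give $\mathbf E_sX^j\le j!\,H^{j-1}\mathbf E_sX$. With $\alpha=1/(2H)$, it follows that

$$\mathbf E_se^{\alpha X}\le1+2\alpha\,\mathbf E_sX .$$

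This is at most $2$ for every $s$, and at most $e^{2\alpha\kappa S}$ for $s=i$.

The step of the $m$-th visit to $i$ equals one plus a hitting time (possibly zero) plus $m-1$ independent return times. The batch length is the largest of these steps over $i$. Hence $\mathbf Ee^{\alpha\sigma}\le2S\,e^{2\alpha m\kappa S}$, and for $x\ge0$,

$$\mathbf P\big(\sigma>2m\kappa S+2H(\log(2S)+x)\big)\le e^{-x}.$$

A unit exponential variable has second moment 2. Using $S\ge6$,

$$(\mathbf E\sigma^2)^{1/2}\le2m\kappa S+4t\kappa S\big(\log(2S)+\sqrt2\big)\le9C_m .\qquad\blacksquare$$
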